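\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{A short construction of orbits of geometric descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short elementary proof, length estimate included, that every point of a convex foliation is joined to the innermost set by a self-contracted descent trajectory.
\end{abstract}

\section{Introduction}

Let $f$ be a smooth function on $\R^d$. A solution of the gradient system $\dot x=-\nabla f(x)$ crosses the level sets of $f$ at right angles, but it can stall at a critical point even when the level sets nearby are perfectly regular. If $f$ is quasiconvex, so that each set $[f\le r]$ is convex, one can keep the orthogonality and discard the gradient. This leads to the inclusion
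\begin{equation}\label{eq:inclusion}
\dot x\in -N_{[f\le f(x)]}(x)\qquad\text{almost everywhere},
\end{equation}
in which $N$ is the normal cone and no smoothness is needed. Daniilidis, Drusvyatskiy and Lewis \cite[Theorem~2.6]{DDL} proved that when the sublevel sets form a convex foliation, a strictly descending, self-contracted solution of \eqref{eq:inclusion} runs from any starting point down to the lowest level. The purpose of this note is to prove their theorem, with the same hypotheses and conclusions, by simpler means.

The proof in \cite{DDL} takes a limit of the polygons produced by Moreau's catching-up algorithm \cite{Mor}, and so does ours. Two tasks then arise: to bound the lengths of the polygons, and to identify their limit. For the first, \cite{DDL} quotes the theorem that bounded self-contracted curves have finite length \cite{MP,DDDL}. Its usual proof follows the mean width of the remaining part of the curve; see \cite[Section~2]{Ohta} for a concise account. For the second, \cite{DDL} uses continuity properties of the foliation and of its normal cones, weak compactness in $L^2$, Mazur's lemma, and a nonsmooth chain rule. Longinetti, Manselli and Venturi \cite{LMV} independently treated families of compact convex sets. They replace \eqref{eq:inclusion} by a monotonicity condition on distances, and obtain existence by parametrizing both the curves and the families by mean width and passing to the limit in both.

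We simplify each of the two tasks. For the length, we label every edge of the polygon with one of finitely many vectors, in such a way that the edges sharing a label are bounded by a telescoping sum. No widths or integrals appear. For the limit, we show that the curve approaches every point of a given set of the foliation for as long as it is outside that set. This passes from the polygons to their limit simply because the set is closed. Normality, self-contractedness and strict descent then take a few lines each, and none of the limiting tools listed above is needed.

Several ingredients are borrowed. The angle inequality \eqref{eq:angle} goes back to Manselli and Pucci \cite{MP}. Deriving from it a direction of uniform progress, as in \eqref{eq:label}, is the idea of \cite[Section~3]{DDDL}; see also \cite[Lemmas~2.5 and~2.7]{Ohta}. Daniilidis, Deville and Durand-Cartagena \cite[Section~3]{DDD} already use Carath\'eodory's theorem and a finite net of directions in this context, summing widths over the net. Finally, the property in Claim~\ref{claim} is a form of Fej\'er monotonicity and is, with time reversed, the ``expanding couple'' condition of \cite{LMV}. What this note adds is the summation by labels and the direct route to that property and from it to the theorem. No result of these papers is assumed.

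\section{Constructing trajectories of convex foliations}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\R^d$, and $\inter Q$, $\partial Q$, $\conv Q$ for the interior, boundary and convex hull of a set $Q$. A curve $\gamma$ \emph{approaches} a point $y$ on an interval if $s\mapsto\|\gamma(s)-y\|$ is nonincreasing there.

Let $Q$ be nonempty, closed and convex. Its \emph{normal cone} at $x\in Q$ is
\[
N_Q(x)=\{v\in\R^d:\langle v,y-x\rangle\le 0\text{ for all }y\in Q\}.
\]
The point $p=P_Q(x)$ of $Q$ nearest to a given $x\in\R^d$ satisfies
\begin{equation}\label{eq:proj}
\langle x-p,\,y-p\rangle\le 0\qquad\text{for all }y\in Q.
\end{equation}
Expanding the square shows that $\|p+\theta(x-p)-y\|^2$ is then nondecreasing in $\theta\ge0$. Thus \emph{the segment from $x$ to $P_Q(x)$ approaches every point of $Q$}.

We use the following three notions, which originate in \cite{DLS}, in the form given in \cite{DDL}.

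\begin{definition}[Convex foliation]
A family $\{S_t\}_{t\in[a,b]}$ of subsets of $\R^d$ is a \emph{convex foliation} if
\begin{enumerate}
\item[(i)] each $S_t$ is nonempty, closed and convex;
\item[(ii)] $S_t\subset\inter S_{t'}$ whenever $t<t'$;
\item[(iii)] the union of the boundaries $\partial S_t$ is $S_b\setminus\inter S_a$.
\end{enumerate}
A point $x\in S_b\setminus\inter S_a$ thus lies on the boundary of exactly one member of the family, denoted $S_x$.
\end{definition}

\begin{definition}[Trajectory]
A \emph{trajectory} of the foliation is a curve with an absolutely continuous parametrization $\gamma\colon I\to\R^d$ such that
\begin{align}
\dot\gamma(s)&\in-N_{S_{\gamma(s)}}(\gamma(s))&&\text{for almost every }s\in I,\label{eq:normal}\\
\gamma(s)&\in\inter S_{\gamma(r)}&&\text{for all }r<s\text{ in }I.\label{eq:descent}
\end{align}
\end{definition}

\begin{definition}[Self-contractedness]
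A curve $\gamma\colon I\to\R^d$ is \emph{self-contracted} if, for each $s\in I$, it approaches $\gamma(s)$ on $I\cap(-\infty,s]$. Likewise, a sequence $x_0,\dots,x_m$ is \emph{self-contracted} if $\|x_k-x_j\|\le\|x_k-x_i\|$ whenever $i\le j\le k$.
\end{definition}

We begin with the length estimate, making no attempt to optimize the constant.

\begin{lemma}[Lengths of self-contracted sequences]\label{lem:length}
There is a constant $K_d$, depending only on $d$, such that every self-contracted sequence $x_0,\dots,x_m$ in $\R^d$ satisfies
\[
\sum_{i=0}^{m-1}\|x_{i+1}-x_i\|\le K_d\,\|x_m-x_0\|.
\]
\end{lemma}

\begin{proof}
Put $\delta=1/(2d+2)$, and fix a finite subset $U$ of the closed unit ball that comes within $\delta$ of every point of that ball.

Consider an index $i<m$ with $x_{i+1}\ne x_i$. For $i<j\le k$, self-contractedness gives
\begin{gather}
\|x_{i+1}-x_i\|\le\|x_j-x_{i+1}\|+\|x_j-x_i\|\le2\|x_j-x_i\|,\label{eq:step}\\
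2\langle x_j-x_i,\,x_k-x_i\rangle=\|x_j-x_i\|^2+\|x_k-x_i\|^2-\|x_k-x_j\|^2\ge0.\label{eq:angle}
\end{gather}
So the unit vectors $v_j=(x_j-x_i)/\|x_j-x_i\|$, for $j>i$, are well defined and have nonnegative inner products with one another. Let $p$ be the point of $\conv\{v_j:j>i\}$ nearest to the origin. By Carath\'eodory's theorem, $p$ is a convex combination $\sum\lambda_kv_k$ with at most $d+1$ terms. Using \eqref{eq:proj} and then dropping the cross terms, we get
\[
\langle p,v_j\rangle\ge\|p\|^2\ge\sum\lambda_k^2\ge\frac1{d+1}=2\delta\qquad\text{for all }j>i.
\]
Label the index $i$ with a vector $u\in U$ such that $\|u-p\|\le\delta$. Then $\langle u,v_j\rangle\ge\delta$, so by \eqref{eq:step},
\begin{equation}\label{eq:label}
\frac\delta2\,\|x_{i+1}-x_i\|\le\langle u,\,x_j-x_i\rangle\qquad\text{for all }j>i.
\end{equation}

Now take for $j$ the next index with the same label. That is, let $i_1<\dots<i_q$ be the indices carrying a given label $u$, and put $i_{q+1}=m$. By \eqref{eq:label},
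\[
\frac\delta2\sum_{k=1}^q\|x_{i_k+1}-x_{i_k}\|
\le\sum_{k=1}^q\langle u,\,x_{i_{k+1}}-x_{i_k}\rangle
=\langle u,\,x_m-x_{i_1}\rangle\le\|x_m-x_0\|,
\]
where the last step uses $\|u\|\le1$ and self-contractedness. Summing over the labels proves the lemma with $K_d=2|U|/\delta$.
\end{proof}

We can now prove the theorem of Daniilidis, Drusvyatskiy and Lewis.

\begin{theorem}[Existence of trajectories]\label{thm:main}
Let $\{S_t\}_{t\in[a,b]}$ be a convex foliation and let $x_0\in S_b$. Then the foliation has a self-contracted trajectory $\gamma\colon[0,L]\to\R^d$ with $\gamma(0)=x_0$ and $\gamma(L)\in S_a$. It can be taken parametrized by arclength, with $L\le 2K_d\dist(x_0,S_a)$.
\end{theorem}

\begin{proof}
If $x_0\in S_a$, take $L=0$. Otherwise, for each $n\ge 1$ put $m=2^n$ and $t_i=b-i(b-a)/m$, and define
\[
x_i=P_{S_{t_i}}(x_{i-1})\qquad\text{for }i=1,\dots,m.
\]
The edge from $x_{i-1}$ to $x_i$ approaches every point of $S_{t_i}$. Since the sets are nested, for each $k$
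\begin{equation}\label{eq:polygon}
\text{the polygon }x_0x_1\cdots x_k\text{ approaches every point of }S_{t_k}.
\end{equation}
Applied to the point $x_k$, this shows that the sequence $x_0,\dots,x_m$ is self-contracted. Applied with $k=m$ to the point $P_{S_a}(x_0)$, it gives $\|x_m-x_0\|\le2\dist(x_0,S_a)$. By Lemma~\ref{lem:length}, the whole polygon has length at most $\ell:=2K_d\dist(x_0,S_a)$.

Let $\gamma_n\colon[0,\ell]\to S_b$ traverse the polygon at unit speed and then rest at $x_m\in S_a$. These curves are $1$-Lipschitz and start at $x_0$. By the Arzel\`a--Ascoli theorem, after passing to a subsequence they converge uniformly to a $1$-Lipschitz curve $\gamma\colon[0,\ell]\to S_b$ with $\gamma(0)=x_0$ and $\gamma(\ell)\in S_a$.

\begin{claim}\label{claim}
If $\gamma(s)\notin S_a$, then $\gamma$ approaches every point of $S_{\gamma(s)}$ on $[0,s]$.
\end{claim}

\begin{proof}
Write $S_{\gamma(s)}=S_c$, so that $c>a$. The interior of the closed convex set $S_c$ contains $S_a$, so it is nonempty and hence dense in $S_c$. It therefore suffices to treat a point $y\in\inter S_c$.

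By (iii), $y$ lies in $S_a$ or on some $\partial S_{t'}$, and in the latter case $t'<c$ by (ii). Either way, $y\in S_t$ for some dyadic division point $t<c$ of $[a,b]$. The closed set $S_t$ lies in $\inter S_c$, so it misses $\gamma(s)$. Hence for all large $n$ we have $\gamma_n(s)\notin S_t$, and also $t=t_k$ for some $k=k(n)$.

From the vertex $x_k$ onward, $\gamma_n$ stays in the convex set $S_t$. So at time $s$ it has not yet reached that vertex, and by \eqref{eq:polygon} it approaches $y$ on $[0,s]$. Letting $n\to\infty$ proves the claim.
\end{proof}

Stop $\gamma$ when it first meets $S_a$ and reparametrize it by arclength, keeping its name. We obtain a $1$-Lipschitz curve $\gamma\colon[0,L]\to S_b$, with $L\le\ell$, which is constant on no nontrivial interval and lies in $S_a$ exactly at time $L$. A monotone change of parameter does not affect Claim~\ref{claim}, so its conclusion holds for every $s<L$. We apply it three times.

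\emph{Self-contractedness.} Taking the point $\gamma(s)$ itself, we see that $\gamma$ approaches $\gamma(s)$ on $[0,s]$ for every $s<L$. The case $s=L$ follows by continuity.

\emph{Normality.} Being Lipschitz, $\gamma$ is absolutely continuous, and differentiable at almost every $s\in(0,L)$. For such $s$ and any $y\in S_{\gamma(s)}$, differentiating $\frac12\|\gamma(\cdot)-y\|^2$ from the left at $s$ gives $\langle\dot\gamma(s),\gamma(s)-y\rangle\le0$. This is \eqref{eq:normal}.

\emph{Strict descent.} Suppose that $r<s$ and $\gamma(s)\notin\inter S_{\gamma(r)}$. By (ii) we then have $\gamma(s)\notin S_a$ and $S_{\gamma(r)}\subset S_{\gamma(s)}$. Thus $\gamma$ approaches the point $\gamma(r)$ on $[0,s]$. Its distance to that point is zero at time $r$, so $\gamma$ is constant on $[r,s]$, a contradiction. This proves \eqref{eq:descent}, and with it the theorem.
\end{proof}

The general length bound quoted in \cite{DDL} has been proved along the way.

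\begin{corollary}[Rectifiability {\cite[Theorem~3.3]{DDDL}}]
A self-contracted curve $\gamma\colon I\to\R^d$, continuous or not, has length at most $K_d\diam\gamma(I)$.
\end{corollary}

\begin{proof}
For any $s_0<\dots<s_m$ in $I$, the sequence $\gamma(s_0),\dots,\gamma(s_m)$ is self-contracted. Apply Lemma~\ref{lem:length} and take the supremum over all such choices.
\end{proof}

\begin{thebibliography}{9}

\bibitem{DDDL}
A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant, \emph{Rectifiability of self-contracted curves in the Euclidean space and applications}, J. Geom. Anal. \textbf{25} (2015), 1211--1239.

\bibitem{DDD}
A.~Daniilidis, R.~Deville, and E.~Durand-Cartagena, \emph{Metric and geometric relaxations of self-contracted curves}, J. Optim. Theory Appl. \textbf{182} (2019), 81--109; arXiv:1802.09637.

\bibitem{DDL}
A.~Daniilidis, D.~Drusvyatskiy, and A.~S. Lewis, \emph{Orbits of geometric descent}, Canad. Math. Bull. \textbf{58} (2015), 44--50; arXiv:1312.0695.

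\bibitem{DLS}
A.~Daniilidis, O.~Ley, and S.~Sabourau, \emph{Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions}, J. Math. Pures Appl. \textbf{94} (2010), 183--199.

\bibitem{LMV}
M.~Longinetti, P.~Manselli, and A.~Venturi, \emph{On steepest descent curves for quasi convex families in $\R^n$}, Math. Nachr. \textbf{288} (2015), 420--442; arXiv:1303.3721.

\bibitem{MP}
P.~Manselli and C.~Pucci, \emph{Maximum length of steepest descent curves for quasi-convex functions}, Geom. Dedicata \textbf{38} (1991), 211--227.

\bibitem{Mor}
J.-J. Moreau, \emph{Evolution problem associated with a moving convex set in a Hilbert space}, J. Differential Equations \textbf{26} (1977), 347--374.

\bibitem{Ohta}
S.~Ohta, \emph{Self-contracted curves in CAT(0)-spaces and their rectifiability}, J. Geom. Anal. \textbf{30} (2020), 936--967; arXiv:1711.09284.

\end{thebibliography}

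\end{document}
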